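# Two Endpoints Suffice: A Short Convergence Proof for a General High-Resolution Momentum Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Revisiting High-Resolution ODEs for Faster Convergence Rates* unifies several momentum methods in a four-parameter ordinary differential equation (ODE) and proves linear convergence of its semi-implicit Euler discretization. We give a short proof of this theorem from the quadratic bounds for smooth strongly convex functions. The next value of the Lyapunov function is convex in the damping parameter, so it is enough to examine two extreme steps: one with no damping and one that resets the momentum. The second is evaluated exactly. The first takes one inequality, which also gives the bound on the objective, previously obtained by a separate limit argument. We keep the original Lyapunov function and rate, while allowing more parameters and any initialization. The same reasoning proves the continuous-time theorems.

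## 1 Introduction

Convergence proofs for momentum methods usually track a weighted sum of an objective gap and a squared distance. Neither term need decrease by itself. The customary approach estimates the change in each, adds the estimates, and checks that the terms of unknown sign cancel. This bookkeeping grows when the method has free parameters.

A useful test case is the model studied in *Revisiting High-Resolution ODEs for Faster Convergence Rates*, cited below as [RHR]:

$$\begin{cases}\dot X_t=-m\nabla f(X_t)-n(X_t-V_t),\\ \dot V_t=-p\nabla f(X_t)-q(V_t-X_t).\end{cases}\tag{GM²-ODE}$$

Its semi-implicit Euler discretization with step $\sqrt s$ is

$$\begin{cases}x_{k+1}-x_k=-m\sqrt s\,\nabla f(x_k)-n\sqrt s\,(x_{k+1}-v_k),\\ v_{k+1}-v_k=-p\sqrt s\,\nabla f(x_{k+1})-q\sqrt s\,(v_k-x_{k+1}).\end{cases}\tag{GM²}$$

This family includes Nesterov's accelerated gradient method (NAG) and quasi-hyperbolic momentum. Theorem 4.1 of [RHR], the source of that paper's algorithmic rates, makes two claims: a Lyapunov function decays like $(1-q\sqrt s)^k$, and so does the objective gap at $x_k$. The second claim is not immediate from the first, because the Lyapunov function contains a negative term.

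Our contribution is a proof that obtains both claims from one estimate for the *undamped* step (Section 4). The damping $q$ does not enter the computation of $x_{k+1}$ from $(x_k,v_k)$, and it enters $v_{k+1}$ affinely. We can therefore remove it, estimate, and restore it by convexity. Section 3 applies this reasoning to the ODE, and Section 5 compares it with earlier proofs. Appendix A contains the complete proofs.

**Problem template and notation.** We minimize a differentiable, $\mu$-strongly convex function $f:\mathbb R^d\to\mathbb R$, with minimizer $x^*$ and minimum $f^*$. Thus, for all $u,y$,

$$f(u)\ge f(y)+\langle\nabla f(y),u-y\rangle+\tfrac\mu2\|u-y\|^2.\tag{1}$$

In discrete time $f$ is also $L$-smooth, so that (Nesterov, 2004, Lemma 1.2.3)

$$f(u)\le f(y)+\langle\nabla f(y),u-y\rangle+\tfrac L2\|u-y\|^2.\tag{2}$$

We write $\kappa=L/\mu$. Both dynamics commute with translations, so **we assume $x^*=0$ and $f^*=0$ throughout**.

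**The NAG Algorithm.** Starting from $y_0=x_0$, NAG with step-size $s$ computes

$$y_{k+1}=x_k-s\nabla f(x_k),\qquad x_{k+1}=y_{k+1}+\frac{1-\sqrt{\mu s}}{1+\sqrt{\mu s}}\,(y_{k+1}-y_k).\tag{3}$$

## 2 Related Work

The rate $(1-\sqrt{1/\kappa})^k$ for NAG is due to Nesterov (2004), who used estimate sequences. Bansal & Gupta (2019) and Wilson et al. (2021) gave Lyapunov analyses of acceleration. More recently, Liu (2025) gave a concise direct proof for (3) with $s=1/L$.

High-resolution ODEs were introduced by Shi et al. (2021). Chen & Luo (2019) studied a Hessian-free first-order system closely related to (GM²-ODE), together with a discretization called HNAG. Chen & Xu (2025) streamlined that analysis and obtained faster schemes. The discrete theorem of [RHR] also appears as Theorem 5 of Maskan et al. (2025).

Lyapunov functions with a negative squared gradient are familiar from the optimized gradient method (d'Aspremont et al., 2021; Park et al., 2023). The last step of that method is analyzed by absorbing a spare gradient term into a square. We use the same device for the objective bound.

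The closest analysis to ours is that of Zhou et al. (2026). Their framework corresponds to (GM²) with $m\sqrt s=1/L$ and $q/p=\mu$, and for NAG they use the same Lyapunov function. They also use the convex combination in the $v$-update to handle the squared norm, a standard step going back to estimate sequences.

Finally, Fu & Wibisono (2025) showed that undamped Hamiltonian dynamics with random velocity resets achieve accelerated rates. Our two endpoints have a similar interpretation (Remark 4.1.2).

## 3 Continuous-Time Analysis

### 3.1 The Lyapunov Function on the Diagonal

We use the Lyapunov function of [RHR],

$$E(x,v)=f(x)+\frac n{2p}\|v\|^2.$$

Suppose $p>0$, $0\le q\le n$ and $q/p\le\mu$. Then $E$ is convex in $v$. Since $f\ge0$, inequality (1) with $u=0$ and $y=x$ gives

$$0\le qE(x,x)\le n\Big(f(x)+\frac\mu2\|x\|^2\Big)\le n\langle\nabla f(x),x\rangle.\tag{4}$$

The constant $\mu$ enters the decay estimates only through (4).

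### 3.2 Convergence Rate

**Theorem 3.1** (Continuous Convergence). *Let $f$ be differentiable and $\mu$-strongly convex. Let $m\ge0$, $p>0$, $0\le q\le n$ and $q/p\le\mu$. Every solution of (GM²-ODE) satisfies*

$$f(X_t)\le E(X_t,V_t)\le e^{-qt}E(X_0,V_0).$$

*If $q>0$, the equilibrium $(x^*,x^*)$ is globally asymptotically stable.*

The proof is in Appendix A.1. It is a small rearrangement of Lemma 2.1 of Chen & Luo (2019), and it previews the discrete argument.

**Remark 3.1.1** (Comparison with Theorems 3.1 and 3.2 of [RHR]). Both results are contained in Theorem 3.1. The first is the case $n=q$. Its stability assertion must be read with $q>0$, since every $(x^*,v)$ is an equilibrium when $n=q=0$.

## 4 Discrete-Time Analysis

### 4.1 General Convergence Result

The discrete Lyapunov function of [RHR] is

$$\varepsilon(k)=f(x_k)+\frac n{2p}\|v_k\|^2-\frac{nps}2\|\nabla f(x_k)\|^2.$$

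With $\theta=q\sqrt s$, the second line of (GM²) reads

$$v_{k+1}=z-p\sqrt s\,\nabla f(x_{k+1}),\qquad z=(1-\theta)v_k+\theta x_{k+1}.\tag{5}$$

Once $x_{k+1}$ is fixed, $\varepsilon(k+1)$ is a convex function of $z$. It is therefore controlled by its values at $z=v_k$, the undamped step, and at $z=x_{k+1}$, the step that resets the momentum. Evaluating these two endpoints gives the following theorem, proved in Appendix A.2.

**Theorem 4.1** (Discrete Convergence). *Let $f$ be $\mu$-strongly convex and $L$-smooth. Suppose $s,p>0$ and*

$$0\le q\le n,\qquad q/p\le\mu,\qquad q\sqrt s\le1,\qquad nps\le m\sqrt s\le 1/L.$$

*For any $x_0,v_0$ and all $k\ge0$, the iterates of (GM²) satisfy*

$$\varepsilon(k+1)\le(1-q\sqrt s)\,\varepsilon(k)\qquad\text{and}\qquad f(x_{k+1})\le\varepsilon(k).\tag{6}$$

*Hence $\varepsilon(k)\le(1-q\sqrt s)^k\varepsilon(0)$. If $q\sqrt s<1$, then also*

$$f(x_k)\le C(1-q\sqrt s)^k\qquad\text{for any }C\ge\max\Big\{f(x_0),\ \frac{\varepsilon(0)}{1-q\sqrt s}\Big\}.$$

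**Remark 4.1.1** (Comparison with Theorem 4.1 of [RHR]). That theorem is the special case $n=q$, $q\sqrt s<1$ and $v_0=x_0-\frac mn\nabla f(x_0)$, stated with an unspecified constant. Our condition $n\ge q$ matches the continuous-time result.

### 4.2 Consequences

The second inequality in (6) loses no factor depending on $\kappa$. As a result, Nesterov's classical bound for the points $y_k$ holds with the same constant at the extrapolated points $x_k$. See Appendix A.3 for the proof.

**Corollary 4.1.1** (NAG). *For $0<s\le1/L$ and all $k\ge0$, the iterates of (3) satisfy*

$$f(x_k)\le(1-\sqrt{\mu s})^k\Big(f(x_0)+\frac\mu2\|x_0\|^2\Big).$$

**Remark 4.1.2** (Random Resets). In (5), suppose we choose $z=x_{k+1}$ with probability $\theta$ and $z=v_k$ otherwise, independently at each step. The conditional expectation of $\varepsilon(k+1)$ is then exactly the endpoint average that we bound in (10). Thus $\mathbb E\,\varepsilon(k)\le(1-\theta)^k\varepsilon(0)$. A step of (GM²) is the mean of this random step.

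## 5 Discussion and Comparison

The inequalities about $f$ that we use are the usual ones. What we shorten is the work of combining them. Table 1 summarizes the nearest proofs.

Table 1: Routes to the one-step contraction.

| Proof | Scheme | Main steps |
|---|---|---|
| Liu (2025), Theorem 8 | NAG, $s=1/L$ | Six-term expansion of a squared norm; three-point identity; regrouping and cancellation of inner products |
| Chen & Xu (2025), Section 2 | HNAG | Estimate for the flow; comparison with implicit Euler; estimates for two lag terms |
| Zhou et al. (2026), Section 3 | (GM²), $m\sqrt s=1/L$, $q/p=\mu$ | Separate recursions for objective and distance; four-term remainder; check of its coefficients |
| This work | (GM²), all parameters of Theorem 4.1 | One undamped estimate; average of two endpoints |

**The Contraction.** The earlier proofs in Table 1 carry the damping through their expansions. In our proof, the only estimate that links consecutive iterates is (8), restated as (9), and it contains neither $q$ nor $\mu$. No term $\|v_k-x_{k+1}\|^2$ appears, and no cross-term coefficients depending on the damping have to be matched. After averaging, the entire remainder is the difference of two terms in (4).

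**The Objective Bound.** As outlined by Maskan et al. (2025) after their Theorem 5, the existing proof first derives a rate for $\|v_k-x^*\|^2$. It then transfers this rate to $f(x_k)$ by a limit analysis of the Lyapunov function and the iteration. Liu's theorem bounds $f(y_k)$, so it also needs a further step to reach $f(x_k)$. Here that stage disappears: $f(x_{k+1})\le\varepsilon(k)$ follows by dropping nonnegative terms from (9).

**The Hypotheses.** Each condition has one role. The bound $m\sqrt s\le1/L$ gives (8), and $nps\le m\sqrt s$ controls the gradient term of the Lyapunov function. The bound $q\sqrt s\le1$ makes (5) a convex combination. Finally, $q\le n$ and $q/p\le\mu$ give (4).

## 6 Conclusion and Future Directions

We proved the general convergence theorems of [RHR] using convexity of the Lyapunov function in its second variable. In discrete time, this reduces both the contraction and the objective bound to one estimate for an undamped step.

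Like the original theorem, ours assumes $nps\le m\sqrt s$. This excludes the discrete triple momentum method, whose faster rate is proved with a different Lyapunov function (see Chen & Xu, 2025). It would be interesting to find an equally short endpoint argument for that method.

## A Proofs

### A.1 Proof of Theorem 3.1

Write $g=\nabla f(X)$. The chain rule, convexity of $E(X,\cdot)$, and (4) give, in turn,

$$\begin{aligned}\frac d{dt}E(X,V)&=-m\|g\|^2-n\langle g,X\rangle+q\langle\nabla_vE(X,V),X-V\rangle\\&\le-n\langle g,X\rangle+qE(X,X)-qE(X,V)\\&\le-qE(X,V).\end{aligned}$$

So $e^{qt}E(X_t,V_t)$ is nonincreasing. If $q>0$, then $n>0$. Global asymptotic stability follows because $E$ is continuous, vanishes at the origin, and satisfies $E(x,v)\ge\frac\mu2\|x\|^2+\frac n{2p}\|v\|^2$ by (1). ∎

### A.2 Proof of Theorem 4.1

Fix $k$ and write

$$x=x_{k+1},\quad g=\nabla f(x),\quad g_k=\nabla f(x_k),\quad h=m\sqrt s,\quad\theta=q\sqrt s,\quad D=n\sqrt s\,\langle g,x\rangle.$$

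By (4), $D\ge\theta E(x,x)\ge0$. By (5), $\varepsilon(k+1)=e\big((1-\theta)v_k+\theta x\big)$, where $e$ is the convex function

$$e(z):=f(x)+\frac n{2p}\|z-p\sqrt s\,g\|^2-\frac{nps}2\|g\|^2=E(x,z)-n\sqrt s\,\langle g,z\rangle.\tag{7}$$

**The endpoints.** At the reset endpoint, (7) gives $e(x)=E(x,x)-D$.

For the undamped endpoint, let $u=x_k+h(g-g_k)$. This is the test point in the usual proof of cocoercivity. The first line of (GM²) says that $u-x=n\sqrt s\,(x-v_k)+hg$. Bound $f(u)$ below by the tangent plane at $x$, and above by (2) at $x_k$, using $Lh^2\le h$:

$$\begin{aligned}f(x)+n\sqrt s\,\langle g,x-v_k\rangle+h\|g\|^2\le f(u)&\le f(x_k)+h\langle g_k,g-g_k\rangle+\tfrac h2\|g-g_k\|^2\\&=f(x_k)-\tfrac h2\|g_k\|^2+\tfrac h2\|g\|^2.\end{aligned}\tag{8}$$

Add $\frac n{2p}\|v_k\|^2-\frac h2\|g\|^2$ to both sides. Since $h\ge nps$, we obtain

$$e(v_k)+D+\tfrac h2\|g\|^2\le\varepsilon(k).\tag{9}$$

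**The two conclusions.** By convexity of $e$,

$$\begin{aligned}\varepsilon(k+1)&\le(1-\theta)\,e(v_k)+\theta\,e(x)\\&\le(1-\theta)\,\varepsilon(k)+\theta E(x,x)-D\ \le\ (1-\theta)\,\varepsilon(k).\end{aligned}\tag{10}$$

By the definition of $e$ and $h\ge nps$, the left side of (9) is at least $f(x)$. Hence $f(x_{k+1})\le\varepsilon(k)$. This proves (6), and the remaining claims follow by iterating it. ∎

### A.3 Proof of Corollary 4.1.1

As in [RHR], take $n=q=\sqrt\mu$, $p=1/\sqrt\mu$, $m=\sqrt s$ and $v_0=x_0-p\sqrt s\,\nabla f(x_0)$. The hypotheses of Theorem 4.1 hold, with $\theta=\sqrt{\mu s}$.

We first check that (GM²) is then (3). Set $y_0=x_0$ and $y_{k+1}=x_k-s\nabla f(x_k)$. The first line of (GM²) becomes

$$(1+\theta)x_{k+1}=y_{k+1}+\theta v_k.\tag{11}$$

The initialization gives $\theta v_0=y_1-(1-\theta)y_0$. By (5) and (11),

$$\theta v_{k+1}=(1-\theta)\theta v_k+\theta^2x_{k+1}-s\nabla f(x_{k+1})=y_{k+2}-(1-\theta)y_{k+1}.$$

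Thus $\theta v_k=y_{k+1}-(1-\theta)y_k$ for all $k\ge0$, and substituting this into (11) gives (3).

Expanding the square as in (7) and applying (4),

$$\varepsilon(0)=E(x_0,x_0)-n\sqrt s\,\langle\nabla f(x_0),x_0\rangle\le(1-\theta)E(x_0,x_0).$$

By (6), $f(x_k)\le\varepsilon(k-1)\le(1-\theta)^kE(x_0,x_0)$ for $k\ge1$. Since $E(x_0,x_0)=f(x_0)+\frac\mu2\|x_0\|^2$, this is the claim. The case $k=0$ is immediate. ∎
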